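# A Short Proof of the Minimax Lower Bound for Domain Generalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the minimax lower bound that Gouk, Bohdal, Li and Hospedales use to argue that no Domain Generalisation (DG) method can do much better than Empirical Risk Minimisation (ERM). Their bound has two terms, obtained by reducing two families of DG problems to i.i.d. learning. We obtain both terms from one family in a few lines, with no reduction and no auxiliary theorem. The statement needs a correction: each term is a valid lower bound with its printed coefficient, but their sum is not. Their maximum is valid, and its constant cannot be improved. Under covariate shift, the term for the number of domains must also be evaluated on distinct points. Counterexamples show that both changes are necessary. The same argument treats bounded integral probability metrics and bounded density ratios. It also shows that ERM is minimax optimal within a factor of 12 for standard model classes.

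## 1 Introduction

A model trained on data from a few sources is often deployed on data from a new one. Domain Generalisation (DG) formalises this by drawing the training and test domains from a common distribution (Blanchard et al., 2011). Many algorithms have been designed for the problem, yet a controlled comparison found that simply pooling the data and running Empirical Risk Minimisation (ERM) is hard to beat (Gulrajani and Lopez-Paz, 2021).

Gouk et al. (2022) explain this with a minimax lower bound. Let $r_k$ be the worst-case Rademacher complexity of the model class on $k$ points. Their main result, Theorem 4, concerns $n$ training domains with $m$ examples each. It asserts that the minimax excess zero–one risk under covariate shift satisfies

$$
M(\mathcal F,\mathcal E_{CS},mn)\ \ge\ \Delta_{mn}+\Delta_n,
\qquad\text{where }\ \Delta_k=\frac{r_{2k}}2-\frac{r_k}4. \tag{1}
$$

Their proof first establishes an i.i.d. minimax theorem. It then identifies two subfamilies of DG problems with i.i.d. problems of sample sizes $mn$ and $n$, and recombines them through a decomposition lemma.

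This paper shows that the two terms do not need separate explanations. When every domain is a single labelled point, the learner sees at most $n$ labels. It therefore sees at most $k$ labels for *every* $k\ge n$. One calculation with $k$ left free gives all the bounds $\Delta_k$, including both terms of (1).

We do not prove (1) exactly as printed, because **it is false for the zero–one loss**. Appendix C of Gouk et al. drops a factor of $\frac12$ when converting losses into correlations. Our theorem implies their inequality with that factor restored, and no larger factor is possible. For the loss $|\hat y-y|$, which is twice the zero–one loss, it implies (1) with the printed constants. Throughout, $r_k$ is taken over sets of distinct points, and we treat repeated points separately.

The contributions are as follows.

- We give a direct proof that $M\ge\max\{\Delta_{mn},\Delta_n\}$, using one construction and no cited result.
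- We show that (1) fails for every $m$ and $n$, that the corrected bound can hold with equality, and that no constant factor rescues (1) if points may repeat.
- We reuse the calculation to compare ERM with the best algorithm, and to prove the corrected forms of the other two lower bounds of Gouk et al.

## 2 Related Work

The closest work is Gouk et al. (2022), and we know of no other proof of their bound. Their i.i.d. ingredient adapts an argument of Sridharan (2011) for the absolute loss. That argument gives random labels to a finite set of points, notes that unseen labels are uncorrelated with the learner's output, and bounds the contribution of the seen labels by a Rademacher complexity. We keep this idea, and we take the use of point-mass domains from Gouk et al. Our simplification is to separate the parameter $k$ in that argument from the sample size, which makes their second construction and their decomposition lemma unnecessary.

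Lower bounds for i.i.d. classification in terms of VC dimension are classical; see Kontorovich and Pinelis (2016) for exact constants. Arjovsky (2021) remarks that the asymptotic optimality of ERM carries over to domains drawn from an unrestricted meta-distribution. Covariate shift is more delicate, because it forces point-mass domains to share a deterministic labelling. Ben-David and Urner (2014) showed that deterministic labels can change agnostic learning rates.

More recent DG theory addresses different questions. Dwork et al. (2025) study how many domains are needed to keep the error below a threshold on most unseen domains. Wang et al. (2026) build on the upper bounds of Gouk et al. using Wasserstein geometry.

## 3 Domain Generalisation

**Standard i.i.d. learning.** Let $\mathcal F$ be a non-empty class of functions $X\to\{-1,1\}$. We use the zero–one loss and its risk,

$$
\ell(\hat y,y)=\frac{1-\hat yy}{2},\qquad L_P(f)=\mathbb E_{(x,y)\sim P}\,\ell(f(x),y).
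$$

With independent uniform signs $\sigma_i$, the empirical Rademacher complexity on $S=(x_1,\dots,x_k)$ is

$$
\hat{\mathcal R}_S(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_if(x_i).
$$

Gouk et al. take the supremum over $S$ without saying whether points may repeat. We write $r_k$ for the supremum over $k$ distinct points, defined when $k\le|X|$, and $\bar r_k$ for the supremum over all $k$-tuples. The quantity $\Delta_k$ is defined in (1), and $\bar\Delta_k=\bar r_{2k}/2-\bar r_k/4$. Singletons, and all quantities whose expectations are taken, are assumed measurable.

**From i.i.d. to DG learning.** A domain is a distribution on $X\times\{-1,1\}$, and an environment $E$ is a distribution over domains. The training array $S_{mn}$ is formed by drawing $n$ domains independently from $E$, then $m$ examples independently from each. The transfer risk is $L_E(f)=\mathbb E_{P\sim E}L_P(f)$. ERM returns a model $\hat f\in\mathcal F$ that minimises the average training loss $\hat L$.

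For a family $\mathcal E'$ of environments, the minimax excess risk is

$$
M(\mathcal F,\mathcal E',mn)=\inf_A\sup_{E\in\mathcal E'}\Big\{\mathbb E\,L_E(A(S_{mn}))-\inf_{f\in\mathcal F}L_E(f)\Big\}.
$$

As in Gouk et al., algorithms $A$ return members of $\mathcal F$. We write $\mathcal E$ for the family of all environments. The covariate shift family $\mathcal E_{CS}$ consists of the environments whose domains share one conditional distribution of $y$ given $x$.

## 4 How Little Is Needed to Prove the Lower Bound?

We begin with covariate shift, recording the ERM guarantee that the lower bound should match. We then turn to the two restricted settings.

### 4.1 The Covariate Shift Setting

#### 4.1.1 The Excess Risk of ERM

**Proposition 1.** *For every environment $E$,*

$$
\mathbb E\,L_E(\hat f)-\inf_{f\in\mathcal F}L_E(f)\le\bar r_n.
$$

Appendix A derives this from standard symmetrisation. It serves only as a benchmark and is not used in any lower bound.

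#### 4.1.2 A Lower Bound on the Minimax Excess Risk

**Theorem 1 (main theorem).** *For all integers $n\le k\le N\le|X|$,*

$$
M(\mathcal F,\mathcal E_{CS},mn)\ \ge\ \frac{Nr_N-kr_k}{2N}. \tag{2}
$$

*In particular, whenever the terms of (1) are defined, that is, when $|X|\ge2mn$,*

$$
M(\mathcal F,\mathcal E_{CS},mn)\ \ge\ \max\{\Delta_{mn},\Delta_n\}\ \ge\ \frac12\left(\frac{r_{2mn}+r_{2n}}2-\frac{r_{mn}+r_n}4\right). \tag{3}
$$

*Both statements also hold, for any $X$, with $r,\Delta,\mathcal E_{CS}$ replaced by $\bar r,\bar\Delta,\mathcal E$.*

Appendix B contains the complete proof.

**Discussion.** The term $\Delta_{mn}$ appears to measure a separate difficulty, that of learning within a domain. Theorem 1 shows that it already follows from the shortage of domains: it is the case $k=mn$, $N=2k$ of an inequality whose right-hand side does not involve $m$. The proof therefore needs no single-domain environments, no i.i.d. minimax theorem, no simulation of one algorithm by another, and no convex combination of minimax problems.

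Leaving $N$ free has a further benefit. A difference of two complexities need not have the same order as either, so a bound such as (3) does not by itself match Proposition 1. Taking $N=3n$ removes the subtraction.

**Corollary 1.** *If $r_{3n}=\bar r_{3n}$, then for every $m$,*

$$
\frac{\bar r_n}{12}\le M(\mathcal F,\mathcal E_{CS},mn)\le\bar r_n,
$$

*and ERM is minimax optimal within a factor of 12. The hypothesis holds when $X=\mathbb R^d$ and $\mathcal F=\{\operatorname{sign}(h+b):h\in\mathcal H,\ b\in\mathbb R\}$ for a set $\mathcal H$ of continuous functions, with $\operatorname{sign}(0)=1$.*

This covers affine classifiers and continuous neural networks with a free output bias. See Appendix C for the proof.

#### 4.1.3 Are the corrections necessary?

**Theorem 2.**

*(a) Let $m,n\ge1$, let $|X|=2mn$, and let $\mathcal F$ contain all functions $X\to\{-1,1\}$. Then $\Delta_k=\bar\Delta_k=\frac14$ for $k\in\{n,mn\}$, while*

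$$
M(\mathcal F,\mathcal E_{CS},mn)\le M(\mathcal F,\mathcal E,mn)\le\frac12-\frac1{4mn}.
$$

*(b) Let $|X|=1$, let $\mathcal F$ contain both constants, and let $n=2$. As $m\to\infty$,*

$$
\bar\Delta_{mn}+\bar\Delta_n\to\frac1{16},\qquad M(\mathcal F,\mathcal E_{CS},mn)\to0.
$$

Both examples are verified in Appendix D.

**Discussion.** Part (a) refutes (1) under either reading of the suprema. At $m=n=1$ it gives equality throughout (3), so the factor $\frac12$ is the best possible.

Part (b) shows that, with repeated points, no positive multiple of (1) holds for all classes under covariate shift. Two point-mass domains that give the same point opposite labels do not share a conditional distribution. Lemma 1 of Gouk et al. is stated for $\mathcal E$, where this causes no difficulty, but is then applied to $\mathcal E_{CS}$. The last sentence of Theorem 1 covers $\mathcal E$. Theorem 3 below shows that the term $\bar\Delta_{mn}$ remains valid under covariate shift.

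### 4.2 The Bounded Integral Probability Metric and Density Ratio Settings

Gouk et al. also consider two subfamilies of $\mathcal E_{CS}$. In $\mathcal E_{\mathcal G,s}$, any two domains of an environment satisfy

$$
d_{\mathcal G}(P,P'):=\sup_{\phi\in\mathcal G}|\mathbb E_P\phi-\mathbb E_{P'}\phi|\le s.
$$

In $\mathcal E_\rho$, any two domains of an environment have density ratio at most $\rho$.

**Theorem 3.** *Suppose that $|X|\ge2mn$, $s\in[0,1]$, $\rho\ge1$, and $d_{\mathcal G}$ takes values in $[0,1]$. Then*

$$
M(\mathcal F,\mathcal E_{\mathcal G,s},mn)\ge\max\{\Delta_{mn},s\Delta_n\},\qquad M(\mathcal F,\mathcal E_\rho,mn)\ge\Delta_{mn}.
$$

*Both minimax risks are also at least $\bar\Delta_{mn}$, with no condition on $|X|$.*

Appendix E obtains this by changing the environment in the proof of Theorem 1.

**Discussion.** These bounds imply Theorems 6 and 8 of Gouk et al. with the same factor $\frac12$ restored. Single-domain environments are used only here, where point-mass domains may be inadmissible.

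## 5 Conclusion

Both terms of the DG minimax bound follow from the fact that $n$ point-mass domains reveal at most $n$ labels. The terms should be combined by a maximum, and the resulting constant is sharp. For standard model classes, the same inequality confirms the conclusion of Gouk et al. with an explicit factor: no algorithm that selects from the class improves on the worst-case excess risk of ERM by more than a factor of 12. We have not tried to optimise this factor.

## A Proof of Proposition 1

We use the symmetrisation inequality (Mohri et al., 2018, proof of Theorem 3.3). For i.i.d. $Z_1,\dots,Z_n$ and a class $\Phi$ of $[0,1]$-valued functions, it states that

$$
\mathbb E\sup_{\phi\in\Phi}\Big(\mathbb E\phi(Z_1)-\frac1n\sum_j\phi(Z_j)\Big)\le2\,\mathbb E\sup_{\phi\in\Phi}\frac1n\sum_j\sigma_j\phi(Z_j).
$$

*Proof.* For the functions $\phi(x,y)=(1-yf(x))/2$, the right-hand side is at most $\bar r_n$. Indeed, the constant term has mean zero, and given the data the $-\sigma_jy_j$ are independent uniform signs.

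Let $\hat L_i(f)$ be the average loss over the $i$th examples of the $n$ domains. These examples are i.i.d., each with expected loss $L_E(f)$, and $\hat L=\frac1m\sum_i\hat L_i$. Also, $\mathbb E\hat L(\hat f)\le\mathbb E\hat L(f)=L_E(f)$ for every $f\in\mathcal F$. Hence

$$
\mathbb EL_E(\hat f)-\inf_fL_E(f)\le\mathbb E\big[L_E(\hat f)-\hat L(\hat f)\big]\le\frac1m\sum_{i=1}^m\mathbb E\sup_f\big(L_E(f)-\hat L_i(f)\big)\le\bar r_n.\qquad\square
$$

## B Proof of Theorem 1

*Proof.* Fix an algorithm $A$ and distinct points $S=(x_1,\dots,x_N)$. For $\sigma\in\{-1,1\}^N$, let the environment $E_\sigma$ choose an index $i$ uniformly and return the point mass at $(x_i,\sigma_i)$. Its domains share the labelling $x_i\mapsto\sigma_i$, so $E_\sigma\in\mathcal E_{CS}$. By the formula for $\ell$, every $g\in\mathcal F$ satisfies

$$
2N\Big(L_{E_\sigma}(g)-\inf_{f\in\mathcal F}L_{E_\sigma}(f)\Big)=\sup_{f\in\mathcal F}\sum_{i=1}^N\sigma_if(x_i)-\sum_{i=1}^N\sigma_ig(x_i). \tag{4}
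$$

Draw $\sigma$ uniformly, independently of the indices of the $n$ training domains. Condition on those indices, and enclose them in a set $I\subseteq\{1,\dots,N\}$ of size exactly $k$. The output $g=A(S_{mn})$ depends only on $(\sigma_i)_{i\in I}$, so $\mathbb E_\sigma[\sigma_ig(x_i)]=0$ for $i\notin I$. Since $g\in\mathcal F$,

$$
\mathbb E_\sigma\sum_{i=1}^N\sigma_ig(x_i)=\mathbb E_\sigma\sum_{i\in I}\sigma_ig(x_i)\le\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i\in I}\sigma_if(x_i)\le kr_k. \tag{5}
$$

The mean of (4) is therefore at least $N\hat{\mathcal R}_S(\mathcal F)-kr_k$. Thus $A$ has expected excess risk at least $(N\hat{\mathcal R}_S(\mathcal F)-kr_k)/(2N)$ on some $E_\sigma$. Taking the supremum over $S$ proves (2). The choices $N=2k$ with $k=n$ and $k=mn$ give (3).

If points may repeat, the same lines apply with $E_\sigma\in\mathcal E$ and $\bar r$ in place of $r$. $\square$

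## C Proof of Corollary 1

We repeat points in blocks, a familiar device in lower bounds (e.g., Ben-David et al., 2009).

*Proof.* Given $x_1,\dots,x_n$, repeat each point three times, and let $\tau_i$ be the sum of the three signs attached to $x_i$. The signs $\varepsilon_i=\operatorname{sign}\tau_i$ are independent and uniform, and $\mathbb E[\tau_i\mid\varepsilon]=\frac32\varepsilon_i$. Jensen's inequality gives

$$
3n\,\bar r_{3n}\ge\mathbb E\sup_f\sum_{i=1}^n\tau_if(x_i)\ge\frac32\,\mathbb E\sup_f\sum_{i=1}^n\varepsilon_if(x_i).
$$

Hence $\bar r_{3n}\ge\bar r_n/2$. By (2) with $N=3n$ and $k=n$,

$$
M(\mathcal F,\mathcal E_{CS},mn)\ge\frac{r_{3n}}2-\frac{r_n}6\ge\frac{\bar r_n}4-\frac{\bar r_n}6=\frac{\bar r_n}{12}.
$$

Proposition 1 supplies the upper bound.

For the last claim, fix a tuple in $\mathbb R^d$. Choose one model for each of the finitely many sign patterns that $\mathcal F$ realises on it. Increase each model's bias slightly, so that its pattern is unchanged and $h+b$ is non-zero on the tuple. By continuity, all these patterns persist on a sufficiently close tuple of distinct points. The Rademacher complexity of that tuple is at least as large, so $r_k=\bar r_k$ for every $k$. $\square$

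## D Proof of Theorem 2

*Proof of (a).* Write $X=\{1,\dots,d\}$ with $d=2mn$. We have $r_k=\bar r_k=1$ for $k\le d$, which gives the stated values of $\Delta_k$ and $\bar\Delta_k$.

Let $T(a,b)=1$ if $b\ge a$, and $T(a,b)=-1$ otherwise. Consider the algorithm that reads only the first example $(x,y)$ and returns $g(b)=yT(x,b)$. For an arbitrary environment, put $u_a=\mathbb E[y\mathbf 1(x=a)]$ and $t=\sum_a|u_a|\le1$. Then $L_E(f)=\frac12\big(1-\sum_bu_bf(b)\big)$, whose minimum is $\frac12(1-t)$. Since $T(a,b)=-T(b,a)$ for $a\ne b$,

$$
\mathbb E\sum_bu_bg(b)=\sum_{a,b}u_au_bT(a,b)=\sum_au_a^2\ge\frac{t^2}d.
$$

The expected excess risk is therefore at most $\frac12(t-t^2/d)$. Because $d\ge2$, this is increasing in $t\in[0,1]$, so it is at most $\frac12(1-1/d)$. $\square$

*Proof of (b).* Here $\bar r_k=\mathbb E|\sigma_1+\dots+\sigma_k|/k\le k^{-1/2}$, so $\bar\Delta_{mn}\to0$. Also $\bar r_2=\frac12$ and $\bar r_4=\frac38$, so $\bar\Delta_2=\frac1{16}$.

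On a one-point space, covariate shift makes all domains of an environment identical. The $mn$ labels are then i.i.d. with some mean $u$. Predict the sign of their average $\hat u$. The excess risk is zero if this sign is optimal. Otherwise it is $|u|$, and in that case $|u|\le|\hat u-u|$. Hence

$$
M(\mathcal F,\mathcal E_{CS},mn)\le\sup_u\mathbb E|\hat u-u|\le(mn)^{-1/2}.\qquad\square
$$

## E Proof of Theorem 3

*Proof.* First take $k=mn$ and $N=2k$ in Appendix B. Let $E_\sigma$ consist of the single domain that returns $(x_i,\sigma_i)$ for a uniform index $i$. This environment lies in both families, even if points repeat, and (4) is unchanged. Condition on the indices of the $mn$ examples and enclose them in $I$. Then (5) holds for distinct points, and it holds with $\bar r_k$ for arbitrary points. This gives the bounds $\Delta_{mn}$ and $\bar\Delta_{mn}$.

It remains to obtain $s\Delta_n$. If $m=1$, this follows from $M\ge\max\{\Delta_{mn},0\}$. If $m\ge2$, take $k=n$ and $N=2n$, fix distinct $x_1,\dots,x_N$, and choose a further point $x_0$. Let $Q$ be the distribution of $x_0$ with a uniformly random label. Let $E_\sigma$ choose $i$ uniformly and return

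$$
(1-s)Q+s\,\delta_{(x_i,\sigma_i)}.
$$

These domains share a conditional distribution. The distance between any two is $s$ times a distance between point masses, so $E_\sigma\in\mathcal E_{\mathcal G,s}$.

Every model has risk $\frac12$ on $Q$, so (4) holds with its right-hand side multiplied by $s$. Condition on the $n$ domain indices, the mixture choices and the labels drawn at $x_0$, all of which are independent of $\sigma$. With $I$ enclosing the domain indices, the output again depends only on $(\sigma_i)_{i\in I}$. Thus (5) applies and gives $s\Delta_n$. $\square$
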